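# Exact Minimax Estimation over All Solid Symmetric Sets via Exponential Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to compute estimators that attain the minimax risk with the exact constant, when the parameter set is symmetric but has no other special form. We consider Gaussian estimation of a vector or a matrix under squared error. The parameter set may be any set that is closed under decreasing the sorted magnitudes of the vector, or the singular values of the matrix. Examples are all symmetric and unitarily invariant norm balls, sparse vectors and low-rank matrices. We give a polynomial-time estimator, independent of the set, whose worst-case risk on every such set is at most $(1+O(\varepsilon))R^*+O(\varepsilon^{-4})$, where $R^*$ is the minimax risk. As the dimension grows, the bound improves to $(1+o(1))R^*+o(1)$, uniformly over all the sets. We show that a single orbit carries a nearly least favorable prior. For vectors, we find this orbit in polynomial time from membership queries. Finally, we obtain exactly minimax polynomial-time estimators for linear regression and matrix sensing with Gaussian design, over bounded sets of the same kind.

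## 1 Introduction

A minimax estimator is an optimal strategy in a game in which nature picks a parameter $\theta\in\Theta$ and the statistician pays the risk $R(\hat\theta,\theta)$. The value of this game is the minimax risk $R^*=\inf_{\hat\theta}\sup_{\theta\in\Theta}R(\hat\theta,\theta)$. In high dimensions, most estimators are known to attain $R^*$ only up to constant or logarithmic factors. We call an estimator *exactly minimax* if its worst-case risk is $(1+o(1))R^*$, and we ask for which sets $\Theta$ such an estimator can be computed efficiently.

**Solving Statistical Games.** Gupta, Suggala, Prasad, Netrapalli and Ravikumar [1] solve the game by online learning. Their algorithm needs one oracle for Bayes estimators and another for worst-case risks. When a group $G$ leaves the game invariant, they reduce the second oracle to a search over $\Theta/G$. This gives polynomial-time algorithms for the Gaussian sequence model and for linear regression over a Euclidean ball, where $\Theta/G$ is an interval. When $\Theta/G$ is high-dimensional they use heuristics, and they name the efficient implementation of the oracles as their main open problem. Recent work gives another provable algorithm for a bounded scalar mean [2]. For general symmetric norm balls, Neykov [3] gives a polynomial-time estimator that is near-optimal in rate.

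**Exact Results for Particular Sets.** Exact asymptotics are known for ellipsoids, $\ell_p$ balls and sparse vectors [4, 5]. False discovery rate thresholding attains them adaptively over a range of sparse balls [6], and SLOPE does so for sparse regression with Gaussian design [7]. For matrices of given rank, Donoho and Gavish [8] find the minimax risk among soft-thresholding rules.

**Empirical Bayes and Spectral Shrinkage.** The work closest to ours belongs to Robbins' compound decision theory [9]. Zhang [10] and Jiang and Zhang [11] construct estimators that match the best coordinatewise rule, and deduce exact adaptation over Besov and $\ell_p$ balls. The comparison in [11] needs a moment condition on $\theta$ and a risk exceeding a power of $\log d$. For matrices, optimal shrinkage of singular values is understood when the rank is fixed [12], and when the dimensions are proportional and the spectrum has a limit [13, 14].

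**This Work.** We show that, for two large groups, both oracles can be dispensed with. The groups are the signed permutations of a vector and the left and right rotations of a matrix. Apart from invariance, we ask only that $\Theta$ be closed under shrinking the spectrum. We prove the following.

1. One polynomial-time estimator is exactly minimax over all such sets at once (Theorem 3.1). Its remainder is dimension-free. There is no condition on convexity, signal size, sparsity, rank or aspect ratio.
2. Nature has a nearly optimal strategy on a single orbit. For vectors, this strategy and the value of the game can be computed in polynomial time at any fixed accuracy (Theorem 4.1).
3. For Gaussian design, regression on vectors or matrices has asymptotically the same minimax risk as denoising, and a polynomial-time estimator attains it (Theorem 6.1). For vectors with $d\ge n$, this risk has a closed form.

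The estimator splits the observation into two independent copies. It takes a basis from the first copy and learns the shrinkage from the second. Such splitting is known as data fission [15] and has been proposed for empirical Bayes problems [16]. Learning eigenvalues on held-out data is familiar from covariance estimation [17]. Our analysis shows that every orbit Bayes rule is close to a step function of the ranks, and that the cost of learning the steps is negligible compared with the minimax risk of any set we consider.

**Outline.** Section 2 gives the setup, and Section 3 presents the estimator. Section 4 treats least favorable priors. Sections 5 and 6 treat the sequence model and regression, and Section 7 discusses limitations. Proofs are in the Appendix.

## 2 Background and Problem Setup

### 2.1 Symmetric Statistical Games

We observe $Y=\theta+Z$, where $Z$ is standard Gaussian in a Euclidean space $V$. The risk is $R(\hat\theta,\theta)=\mathbb E\|\hat\theta-\theta\|^2$. The minimax risk $R^*(\Theta)$ is taken over all randomized estimators with values in $V$. We treat two models together.

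| | Vector model | Matrix model |
|---|---|---|
| Space $V$ | $\mathbb R^d$ | $\mathbb R^{d\times D}$ with $d\le D$, Frobenius norm |
| Group $G$ | signed permutations | $\mathbb O(d)\times\mathbb O(D)$ |
| Spectrum $\sigma_1\ge\dots\ge\sigma_d$ | sorted absolute values | singular values |
| Weights $w_i$ | $\log(ed/i)$ | $D$ |

Almost every $y\in V$ has a unique decomposition $y=\sum_i\sigma_i(y)e_i(y)$. The orthonormal elements $e_i(y)$ are signed coordinate vectors, or the rank-one matrices of the singular value decomposition.

**Definition 2.1 (Solid Set).** A nonempty set $\Theta\subseteq V$ is *solid* if $\theta\in\Theta$ and $\sigma_i(\theta')\le\sigma_i(\theta)$ for all $i$ imply $\theta'\in\Theta$.

Solid sets are $G$-invariant. Every $G$-invariant convex set is solid. So are the $\ell_p$, weak $\ell_p$ and Schatten balls for all $p>0$, the sets of sparse vectors or low-rank matrices, and all unions and intersections of these.

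Write $r(P)$ for the Bayes risk of a prior $P$. Let $U_\theta$ be the uniform distribution on the orbit $G\theta$, and let $\rho(\theta)=r(U_\theta)$. This is the minimax risk of a statistician who is told $\sigma(\theta)$. When the noise variance is $t\ge1$, it becomes
$$\rho_t(\theta)=t\,\rho(\theta/\sqrt t)\ge\rho(\theta).$$

Throughout, $C$ denotes an absolute constant that may change from line to line. Running times count real arithmetic operations, evaluations of elementary functions and Gaussian draws.

### 2.2 Exponential Weights

**Proposition 2.1 (Leung and Barron [18]).** *Let $z\sim\mathcal N(\mu,\tau^2I_d)$. Let $\{\Pi_S\}$ be finitely many orthogonal projections, and let $p$ be a probability distribution on the indices $S$. Let $\hat\mu$ be the average of the vectors $\Pi_Sz$ with weights proportional to*
$$p_S\exp\Big(\frac{\|\Pi_Sz\|^2}{4\tau^2}-\frac{\operatorname{rank}\Pi_S}{2}\Big).$$
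*Then*
$$\mathbb E\|\hat\mu-\mu\|^2\le\min_S\Big\{\|\mu-\Pi_S\mu\|^2+\tau^2\operatorname{rank}\Pi_S+4\tau^2\log(1/p_S)\Big\}.$$

### 2.3 Information and Bayes Risk

We use the following identities for a bounded random vector $X$ [19, 20, 21]. For a matrix $A$,
$$\nabla_A\,I(X;AX+Z)=A\,\mathbb E\operatorname{Cov}(X\mid AX+Z).\tag{1}$$
If $m(s)$ is the Bayes risk for estimating $X$ from $Y_s=\sqrt sX+Z$, then
$$\frac{d}{ds}I(X;Y_s)=\frac{m(s)}2,\qquad m'(s)=-\mathbb E\|\operatorname{Cov}(X\mid Y_s)\|_F^2.\tag{2}$$

## 3 Minimax Estimation via Exponential Weights

Each expert in our algorithm divides an initial segment of the ranks into blocks. It rescales the observed spectrum on the first block, fits a constant on each later block, and sets the rest to zero.

> **Algorithm 1** (Exponential weights in a data-chosen basis)
>
> **Input:** observation $Y$, accuracy $\varepsilon\in(0,1/10]$.
>
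> 1. Draw a standard Gaussian $W\in V$. Set $Y'=Y+\sqrt\varepsilon\,W$, $Y''=Y-W/\sqrt\varepsilon$ and $\tau^2=1+1/\varepsilon$.
> 2. Set $s_i=\sigma_i(Y')$, $e_i=e_i(Y')$ and $z_i=\langle Y'',e_i\rangle$.
> 3. For $S=\{i_1<\dots<i_J\}\subseteq[d]$, let $\Pi_S$ project $\mathbb R^d$ onto the span of
> $$s\,\mathbf 1_{(0,i_1]},\quad\mathbf 1_{(i_1,i_2]},\ \dots,\ \mathbf 1_{(i_{J-1},i_J]}.$$
> Let $\Pi_\emptyset=0$ and $p_S\propto\prod_{i\in S}(\varepsilon/i)^2$.
> 4. Compute $\hat\mu$ from $z$ as in Proposition 2.1.
>
> **Output:** $\hat\theta_\varepsilon=\sum_i\hat\mu_ie_i$.

To state the guarantees, set
$$\kappa=\begin{cases}\varepsilon&\text{if }w_1\ge\varepsilon^{-7},\\ \varepsilon^{-4}&\text{otherwise.}\end{cases}$$
Recall that $w_1=\log(ed)$ for vectors and $w_1=D$ for matrices.

**Theorem 3.1 (Exact Minimaxity).** *In both models, in every dimension and for every solid set $\Theta$,*
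$$\sup_{\theta\in\Theta}R(\hat\theta_\varepsilon,\theta)\le(1+C\varepsilon)R^*(\Theta)+C\kappa.$$
*In particular, with $\varepsilon=w_1^{-1/7}$ and $w_1\to\infty$, the worst-case risk is at most $(1+o(1))R^*(\Theta)+o(1)$, uniformly over all solid sets.*

The estimator also competes, at every parameter, with a statistician who knows the spectrum and faces slightly more noise.

**Theorem 3.2 (Orbit Oracle).** *There is an absolute constant $C_0$ such that, for all $\theta\in V$,*
$$\rho(\theta)\le R(\hat\theta_\varepsilon,\theta)\le\rho_{1+\varepsilon}(\theta)+C_0\big(\varepsilon\|\theta\|^2+\kappa\big).$$

**Corollary 3.1 (Products).** *Let $\Theta\subseteq V_1\times\dots\times V_q$ be closed under decreasing the spectrum in each factor. Running Algorithm 1 on each factor gives worst-case risk at most $(1+C\varepsilon)R^*(\Theta)+Cq\varepsilon^{-4}$.*

For example, the factors may be the resolution levels of a wavelet expansion.

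**Remark 3.1 (Implementation).** For $0\le a<b\le d$, let $f_{ab}$ be the unit vector proportional to $s\mathbf 1_{(0,b]}$ if $a=0$, and to $\mathbf 1_{(a,b]}$ otherwise. The weight of $S$ is a product, over its blocks, of the numbers
$$\omega_{ab}=(\varepsilon/b)^2\exp\big(\langle z,f_{ab}\rangle^2/(4\tau^2)-1/2\big).$$
Define $\alpha_0=1$, $\alpha_b=\sum_{a<b}\alpha_a\omega_{ab}$ and $\beta_a=1+\sum_{b>a}\omega_{ab}\beta_b$. Then
$$\hat\mu=\beta_0^{-1}\sum_{a<b}\alpha_a\omega_{ab}\beta_b\langle z,f_{ab}\rangle f_{ab}.$$
With prefix sums, Steps 3 and 4 take $O(d^2)$ operations. Step 2 is a sort or a singular value decomposition.

**Remark 3.2 (The Remainder).** An estimator that does not depend on $\Theta$ needs a remainder, because $\Theta=\{0\}$ is allowed. When $w_1\ge\varepsilon^{-7}$, one bit of information about $\Theta$ removes it. By Lemma A.3, the zero estimator is minimax up to $1+C\varepsilon$ if $\Theta$ lies in the unit ball, and $R^*(\Theta)\ge1/80$ otherwise.

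**Remark 3.3 (Invariance Alone Is Not Enough).** Consider the orbits of $(M,2M,\dots,dM)+u$ for $u\in[0,1]^d$. Their minimax risks tend to zero uniformly as $M\to\infty$. Their union contains a unit cube, so every estimator has risk of order at least $d$ on one of them.

## 4 Least Favorable Priors

The reduction in [1] leaves nature with a mixed strategy on $\Theta/G$. In our games a pure strategy is nearly optimal.

**Theorem 4.1 (Approximate Equilibrium).** *Let $\varepsilon\le1/10$ and $w_1\ge\varepsilon^{-35}$. Let $\Theta$ be solid, and write $R^*=R^*(\Theta)$.*

1. *In both models, $(1-C\varepsilon)R^*\le\sup_{\theta\in\Theta}\rho(\theta)\le R^*$.*
2. *In the vector model, there is a randomized algorithm that uses a membership oracle for $\Theta$, runs in time $d^{\operatorname{poly}(1/\varepsilon)}$, and outputs $\theta^\circ\in\Theta$ and a number $\hat R$. With probability at least $0.9$,*
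$$\rho(\theta^\circ)\ge R^*-C\varepsilon(R^*+1),\qquad|\hat R-R^*|\le C\varepsilon(R^*+1).$$

Thus $(\hat\theta_\varepsilon,U_{\theta^\circ})$ is an approximate Nash equilibrium. It is found in polynomial time, although $\Theta/G$ may be $d$-dimensional and non-convex.

## 5 Finite Gaussian Sequence Model

When the risk is small compared with $d$, the value of the game is explicit. Define
$$\Psi(\Theta)=\sup_{\theta\in\Theta}\sum_{i=1}^d\min\{\sigma_i(\theta)^2,\,2\log(ed/i)\}.$$

**Proposition 5.1.** *Along any sequence of solid sets in the vector model with $1\le\Psi(\Theta)=o(d)$, we have $R^*(\Theta)=(1+o(1))\Psi(\Theta)$.*

The proof extends the thresholding and independent-blocks arguments used for $\ell_p$ and sparse balls [4, 5] to arbitrary solid sets.

## 6 Linear Regression

We now observe $n$ independent pairs $(x_j,y_j)$. Here $x_j$ is standard Gaussian in $V$, and $y_j=\langle x_j,\theta\rangle+\zeta_j$ with independent $\zeta_j\sim\mathcal N(0,1)$. In the matrix model this is matrix sensing. As in [1], we assume a known bound $\|\theta\|\le B$.

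Let $R_n^{\rm reg}$ be the minimax squared error over $\Theta$. Let $R_n^{\rm seq}=R^*(\sqrt n\,\Theta)/n$, which is the minimax risk of denoising at noise variance $1/n$.

> **Algorithm 2** (Regression)
>
> A *stage* takes a center $c$ and $m$ samples. It computes
> $$q_j=y_j-\langle x_j,c\rangle,\qquad\tilde Y=c+\frac1m\sum_jq_jx_j,\qquad\nu=\frac{\|q\|}m,$$
> and returns $\nu\,\hat\theta_\varepsilon(\tilde Y/\nu)$.
>
> 1. Run a stage with center $0$ on $\lceil\varepsilon n\rceil$ samples. Project the result onto the ball of radius $B$.
> 2. Using this point as the center, run a stage on the remaining samples and output the result.

**Theorem 6.1.** *Fix $B$. In either model, let $\Theta=\Theta_n$ be solid subsets of the ball of radius $B$, in arbitrary dimensions. Suppose $R_n^{\rm seq}\to0$ and $nR_n^{\rm seq}\to\infty$. Then*
$$R_n^{\rm reg}=(1+o(1))R_n^{\rm seq}.$$
*For each fixed $\varepsilon\le1/10$, Algorithm 2 has worst-case risk at most $(1+C\varepsilon+o(1))R_n^{\rm reg}$.*

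**Corollary 6.1.** *In the vector model, if also $d\ge n$, then*
$$R_n^{\rm reg}=(1+o(1))\sup_{\theta\in\Theta}\sum_{i=1}^d\min\Big\{\sigma_i(\theta)^2,\ \frac{2\log(ed/i)}n\Big\}.$$

For $k$-sparse vectors this recovers the constant $2k\log(d/k)/n$ of Su and Candès [7], whose result needs no bound on $\|\theta\|$.

## 7 Discussion

For solid sets in our two models, the statistician has a nearly dominant strategy, and it can be computed without a Bayes oracle or a worst-case risk oracle. This answers the efficiency question of [1] for a large class of games with high-dimensional quotients.

The results have limits. Unlike the algorithm of [1] for the Euclidean ball, ours does not reach arbitrary accuracy in a fixed dimension. The uniform rate is logarithmic for vectors, and we have not optimized constants or exponents. Our algorithm for least favorable priors covers only the vector model. The analysis also relies on squared error, and we do not know whether a single estimator suffices for other symmetric losses.

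## Appendix A. Proofs for Section 3

Put $t=1+\varepsilon$, so that $Y'\sim\mathcal N(\theta,tI)$. Define
$$\Phi(\theta)=\sum_i\min\{\sigma_i(\theta)^2,w_i\}.$$
The function $\sqrt\Phi$ is 1-Lipschitz, because $\sigma$ is.

Let $k(\theta)$ be the largest $i$ with $\sigma_i(\theta)^2\ge w_i$, or $0$ if there is none. For $k=k(\theta)$, monotonicity of $\sigma$ and $w$ gives
$$\sum_{i>k}\sigma_i(\theta)^2\le\Phi(\theta),\qquad\text{and}\qquad w_1\le kw_k\le\Phi(\theta)\ \text{ if }k\ge1.\tag{3}$$

### A.1 Intermediate Results

Let $\vartheta\sim U_\theta$, and let $v(y)$ be its posterior mean at noise variance $t$. A rule that commutes with $G$ has the same risk at $\theta$ as under $U_\theta$. Hence any such rule $\bar v$ satisfies
$$\mathbb E\|\bar v(Y')-\theta\|^2=\rho_t(\theta)+\mathbb E\|\bar v(Y')-v(Y')\|^2.\tag{4}$$

**Lemma A.1 (Alignment).** *For almost every $y$, we have $v(y)=\sum_iv_ie_i(y)$ with $\sigma_1(\theta)\ge v_1\ge\dots\ge v_d\ge0$.*

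*Proof.* The argument follows Lewis [22]. We have $v=t\nabla\psi$, where $\psi(y)=\log\mathbb Ee^{\langle\vartheta,y\rangle/t}$ is convex and invariant. Therefore $\langle v(y),gy-y\rangle\le0$ for all $g\in G$, and
$$\langle v(y),y\rangle=\max_g\langle v(y),gy\rangle=\langle\sigma(v(y)),\sigma(y)\rangle.$$
Equality in the rearrangement inequality, or in von Neumann's trace inequality, forces $v(y)$ and $y$ to have a common ordered decomposition. Finally, $v(y)$ lies in the convex hull of the orbit, so $v_1\le\sigma_1(\theta)$. ∎

**Lemma A.2.** *Write $\sigma_i=\sigma_i(\theta)$. For any noise variance $t\ge1$ and any $\lambda>0$,*
$$\|\theta\|^2-\rho_t(\theta)=\mathbb E\|v\|^2\le\frac{\|\theta\|^2}{2\lambda}+\begin{cases}\dfrac{\lambda}{2d}\Big(\sum_i\sigma_i^2e^{\lambda\sigma_i^2/2}\Big)^2&\text{for vectors,}\\[3mm]\dfrac{3\lambda}{2D}\,\sigma_1^2\|\theta\|^2&\text{for matrices.}\end{cases}$$

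*Proof.* Let $\vartheta'$ be a draw from the posterior. Then $\mathbb E\|v\|^2=\mathbb E\langle\vartheta,\vartheta'\rangle$, and data processing gives $I(\vartheta;\vartheta')\le\|\theta\|^2/2$. By the Donsker–Varadhan inequality and invariance,
$$\lambda\,\mathbb E\|v\|^2\le\|\theta\|^2/2+\log\mathbb Ee^{\lambda\langle\vartheta,\theta\rangle}.$$

For vectors, averaging over the signs leaves $\mathbb E\prod_i\cosh(\lambda\sigma_i\sigma_{\pi(i)})$, with $\pi$ a uniform permutation. Permutation distributions are negatively associated [23], so this is at most the product of the expectations. Now use
$$\cosh(\lambda ab)-1\le\tfrac12\lambda^2a^2b^2e^{\lambda(a^2+b^2)/2}$$
and $\log(1+x)\le x$.

For matrices, write $\vartheta=O_1\theta O_2$ with Haar matrices $O_1,O_2$, and condition on $O_1$. Then $\lambda\langle\vartheta,\theta\rangle=\langle A,O_2\rangle$ with $\|A\|\le\lambda\sigma_1\|\theta\|$. Realize $O_2$ through the polar decomposition $\Gamma=O_2K$ of a standard Gaussian $D\times D$ matrix. The factors are independent, and $\mathbb EK=cI$ for some $c>0$. Since
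$$\mathbb E\operatorname{tr}K^2=D^2,\qquad\mathbb E\operatorname{tr}K^4=D^2(2D+1)\le3D^3,$$
Hölder's inequality gives $c^2\ge D/3$. By Jensen's inequality,
$$\mathbb Ee^{\langle A,O_2\rangle}\le\mathbb Ee^{\langle A,\Gamma\rangle/c}\le e^{3\|A\|^2/(2D)}.\qquad∎$$

**Lemma A.3.**

*(a) There is $\theta'$ with $\sigma(\theta')\le\sigma(\theta)$ and $\rho(\theta')\ge\Phi(\theta)/80$. Hence $\Phi\le80R^*(\Theta)$ on any solid set $\Theta$.*

*(b) If $w_1\ge\varepsilon^{-7}$ and $\Phi(\theta)\le\varepsilon^{-5}$, then $\|\theta\|^2=\Phi(\theta)$ and $\rho(\theta)\ge(1-2\varepsilon)\|\theta\|^2$.*

*(c) With $N=\lceil2(1+\|\theta\|^2)^3/\varepsilon^2\rceil$, we have $\mathbb E\sum_{i>N}v_i^2\le C\varepsilon$.*

*Proof.* (a) Take $\sigma_i(\theta')^2=\min\{\sigma_i^2,w_i\}/40$, and apply Lemma A.2 with $\lambda=2$ and unit noise. For matrices, the second term is at most $3\|\theta'\|^2/40$. For vectors, Cauchy–Schwarz bounds it by
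$$\frac{\|\theta'\|^2}{40}\int_0^1\log(e/x)\,(e/x)^{1/2}dx=\frac{6\sqrt e}{40}\|\theta'\|^2\le\frac{\|\theta'\|^2}4.$$
In both cases $\rho(\theta')\ge\|\theta'\|^2/2=\Phi(\theta)/80$.

(b) By (3), $k(\theta)=0$, so $\|\theta\|^2=\Phi(\theta)$. Apply Lemma A.2 with $\lambda=1/\varepsilon$. For matrices, the second term is at most $\frac32\varepsilon\|\theta\|^2$. For vectors, it is at most $\|\theta\|^2\varepsilon^{-6}\exp(\varepsilon^{-6})/(2d)$. This is at most $\varepsilon\|\theta\|^2$, since $d\ge\exp(\varepsilon^{-7}-1)$.

(c) We may assume $d>N$. Put $a=1+\|\theta\|^2$ and $\lambda=a/\varepsilon$. For matrices, Lemma A.2 directly gives $\mathbb E\|v\|^2\le C\varepsilon$.

For vectors, write $\vartheta=\vartheta^1+\vartheta^0$, where $\vartheta^1$ keeps the entries whose squares exceed $1/\lambda$. Split the posterior mean accordingly as $v=v^1+v^0$. We have $\|v^1\|_1\le\sqrt\lambda\,a$. So the squared distance from $v^1$ to the $N$-sparse vectors is at most $\lambda a^2/N\le\varepsilon$.

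The vector $\vartheta^1$ has at most $\lambda a\le d/2$ nonzero entries. Given $\vartheta^1$, the vector $\vartheta^0$ is uniform on an orbit in the remaining coordinates. Jensen's inequality and Lemma A.2 give
$$\mathbb E\|v^0\|^2\le\varepsilon/2+e\lambda a^2/d\le C\varepsilon.$$
The claim follows because $\sum_{i>N}v_i^2$ is the squared distance from $v$ to the $N$-sparse vectors. ∎

The next lemma uses Birgé's geometric blocks [24].

**Lemma A.4 (Rounding).** *Let $\eta\in(0,1)$ and $N\ge1$. There is a partition of $[N]$ into at most $C\eta^{-1}\log(eN)$ intervals, the first being $\{1\}$, with the following property. For $a_1\ge\dots\ge a_N\ge0$, let $\bar a$ replace each entry by the smallest entry in its interval. Then*
$$\|a-\bar a\|^2\le\|a\|^2-\|\bar a\|^2\le\eta\|a\|^2.$$

*Proof.* Use the right endpoints $i_1=1$ and $i_{j+1}=\min\{N,\lfloor(1+\eta)i_j\rfloor+1\}$. At most $\eta i_j$ entries of $(i_j,i_{j+1}]$ change. Hence
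$$\|a\|^2-\|\bar a\|^2\le\eta\sum_ji_j(a_{i_j}^2-a_{i_{j+1}}^2)\le\eta\sum_{i<N}i(a_i^2-a_{i+1}^2)\le\eta\|a\|^2.$$
The first inequality of the lemma holds because $0\le\bar a\le a$. ∎

**Lemma A.5 (Step Rules).** *Let $0\le k\le d$, and let $N$ be as in Lemma A.3(c). Form $\bar v$ from $v$ by keeping the first $k$ coefficients, rounding the next $\min\{N,d-k\}$ by Lemma A.4 with $\eta=\varepsilon$, and setting the rest to zero. Then*
$$\mathbb E\|\bar v-v\|^2\le2\varepsilon\rho_t(\theta)+2\varepsilon\sum_{i>k}\sigma_i(\theta)^2+C\varepsilon.$$

*Proof.* By Lemmas A.1, A.3(c) and A.4, the left side is at most $\varepsilon\,\mathbb E\sum_{i>k}v_i^2+C\varepsilon$. The sum $\sum_{i>k}v_i^2$ is the squared distance from $v$ to the $k$-sparse vectors, or to the matrices of rank at most $k$. It is therefore at most $2\|v-\theta\|^2+2\sum_{i>k}\sigma_i(\theta)^2$. ∎

### A.2 Main Argument

We prove Theorem 3.2 together with the following pointwise statement.

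**Proposition A.1.** *For every $\theta\in V$ there is a random linear map $T$, with $\sigma(Tx)\le\sigma(x)$ for all $x$, such that the law $P$ of $T\theta$ satisfies*
$$R(\hat\theta_\varepsilon,\theta)\le(1+C\varepsilon)\,r(P)+C\varepsilon\Phi(\theta)+C\kappa.$$
*For matrices, $P$ is uniform on an orbit. For vectors, $\|T\theta\|^2\le C\varepsilon^{-4}\Phi(\theta)$.*

If $\theta$ lies in a solid set $\Theta$, then $P$ is supported on $\Theta$. So Proposition A.1 and Lemma A.3(a) prove Theorem 3.1. They also prove Corollary 3.1, because products of these priors lie in $\Theta$ and their Bayes risks add. The lower bound in Theorem 3.2 holds because the risk of $\hat\theta_\varepsilon$ is constant on orbits.

**An oracle inequality.** The vectors $Y'$ and $Y''$ are independent. Given $Y'$, we have $z\sim\mathcal N(\mu,\tau^2I)$ with $\mu_i=\langle\theta,e_i\rangle$. Moreover,
$$\tau^2\le2/\varepsilon,\qquad\log(1/p_S)\le2\varepsilon^2+2\sum_{i\in S}\log(i/\varepsilon).$$
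Let $E_S=\{\sum_ia_ie_i:a\in\operatorname{range}\Pi_S\}$. Apply Proposition 2.1 conditionally on $Y'$, and add the component of $\theta$ orthogonal to all the $e_i$. For any $S$ and $u\in E_S$ that depend on $Y'$ and $\theta$, we obtain
$$R(\hat\theta_\varepsilon,\theta)\le\mathbb E\|u-\theta\|^2+\frac{18}\varepsilon\,\mathbb E\sum_{i\in S}\log\frac i\varepsilon+16\varepsilon.\tag{5}$$

We call the middle term the penalty. Suppose that for some $x\ge0$, with $\ell=\log((1+x)/\varepsilon)$,
$$|S|\le C\varepsilon^{-5/2}\ell\quad\text{and}\quad\mathbb E\log(\max S/\varepsilon)\le C\ell.\tag{6}$$
Then the penalty is at most $C\varepsilon^{-7/2}\ell^2\le C\varepsilon x+C\varepsilon^{-4}$. The last step uses $\ell\le\log(1+\varepsilon^{9/2}x)+\frac{11}2\log(1/\varepsilon)$ and $\log^2(1+y)\le y$.

**Reduction to the remainder $\varepsilon^{-4}$.** Write $\Phi=\Phi(\theta)$, and suppose $w_1\ge\varepsilon^{-7}$. If $\Phi\ge\varepsilon^{-5}$, then $\varepsilon^{-4}\le\varepsilon\Phi\le\varepsilon\|\theta\|^2$, so a remainder $\varepsilon^{-4}$ is absorbed by the other terms. If $\Phi<\varepsilon^{-5}$, take $S=\emptyset$ in (5). Lemma A.3(b) then gives both claims, with $P=U_\theta$. It therefore suffices to prove both claims with $\varepsilon^{-4}$ in place of $\kappa$.

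**Proof of Theorem 3.2.** Take $u=\bar v$ from Lemma A.5 with $k=0$, and let $S$ consist of the block endpoints. Then (6) holds with $x=\|\theta\|^2$. Combining (4), (5) and $\rho_t(\theta)\le\|\theta\|^2$ proves the theorem.

This also proves Proposition A.1 when $k(\theta)=0$. In that case $\|\theta\|^2=\Phi$, and we take $T=g/\sqrt t$ with $g$ uniform on $G$. From now on, let $k=k(\theta)\ge1$.

**Matrices.** Take $u=\bar v$ from Lemma A.5 with this $k$. Let $S$ consist of $1,\dots,k$ and the later block endpoints. By (3) and (4),
$$\mathbb E\|u-\theta\|^2\le(1+2\varepsilon)\rho_t(\theta)+2\varepsilon\Phi+C\varepsilon.$$
Since $d\le D\le\Phi$, the later endpoints satisfy (6) with $x=\Phi$. So do $1,\dots,k$ if $D<\varepsilon^{-5/2}$. If $D\ge\varepsilon^{-5/2}$, their penalty is at most
$$18\varepsilon^{-1}(\Phi/D)\log(D/\varepsilon)\le C\varepsilon\Phi.$$
The proposition follows with $T=g/\sqrt t$.

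**Vectors.** Here the large coordinates are too costly to learn one at a time, so the comparison rule leaves the largest ones unshrunk. Put $L=w_k$ and $M=\lceil1/\varepsilon\rceil$. Then $k\le kL\le\Phi$ and $d=ke^{L-1}$.

At most $k$ coordinates of $\theta$ exceed $\sqrt L$ in magnitude. Hence one of the intervals
$$\big(jM\sqrt L,\ (j+1)M\sqrt L\,\big],\qquad j=1,\dots,M,$$
contains at most $k/M$ of the numbers $|\theta_i|$. Call it the gap, and let $h\le2M^2\sqrt L$ be its midpoint. Let $H$ be the set of coordinates above the gap, and let $A$ be its complement. Then
$$|H|\le k,\qquad\sigma_1(\theta_A)\le2M^2\sqrt L,\qquad\|\theta_A\|^2\le C\varepsilon^{-4}\Phi.$$

Apply Lemma A.5 to $\theta_A$ in $\mathbb R^A$, with $k-|H|$ in place of $k$. In addition, round the first $k-|H|$ coefficients down to multiples of $\sqrt{\varepsilon L}$. This leaves at most $C\varepsilon^{-5/2}$ distinct values among them, and adds at most $\varepsilon kL$ to the squared distance from $v$. By (4), the resulting rule $\bar v$ satisfies
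$$\mathbb E\|\bar v(Y'_A)-\theta_A\|^2\le(1+2\varepsilon)\rho_t(\theta_A)+C\varepsilon\Phi.\tag{7}$$
If $A$ is empty, the terms involving $\theta_A$ are zero.

Define $u\in\mathbb R^d$ as follows.

- If $|Y'_i|>h$, set $u_i=Y'_i$.
- If $|Y_i'|\le h$ and $i\in A$, let $u_i$ be coordinate $i$ of $\bar v(Y_A')$.
- If $|Y_i'|\le h$ and $i\in H$, give $u_i$ the sign of $Y'_i$. Give it the magnitude that $\bar v$ assigns to the next coordinate of $A$ in decreasing order of $|Y'|$, or zero if there is none.

The last rule creates no new steps. So $u\in E_S$ for a set $S$ with
$$|S|\le C\varepsilon^{-5/2}+C\varepsilon^{-1}\log(eN),\qquad\max S\le1+k+N+\#\{i:|Y_i'|>h\},$$
where $N$ is computed from $\theta_A$. If no coordinate exceeds $h$, we take $\{1\}$ as the first block.

We now bound the error of $u$. Let $\xi=Y'-\theta$. Since $t\le2$, the quantity
$$\delta=\mathbb E\big[\xi_i^2\,\mathbf 1\{|\xi_i|>M\sqrt L/2\}\big]$$
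is at most $Ce^{-M^2L/32}$. As $M\ge10$ and $L\ge1$, this gives $d\delta\le C\varepsilon k$ and $M^2\delta\le C\varepsilon$. There are three kinds of coordinates.

- A coordinate below the gap has $|Y'_i|>h$ only if $|\xi_i|>M\sqrt L/2$. These coordinates add at most $d\delta$ to (7).
- The coordinates in the gap add at most $tk/M$ to (7).
- Let $i\in H$. If $|Y'_i|\le h$, then $|\xi_i|>M\sqrt L/2$ and $|\theta_i|\le h+|\xi_i|\le5M|\xi_i|$. In that case also $|u_i|\le\sigma_1(\theta_A)\le|\theta_i|$. Hence $\mathbb E(u_i-\theta_i)^2\le t+100M^2\delta$.

The expected number of coordinates with $|Y'_i|>h$ is at most $k+d\delta\le Ck$. By Jensen's inequality, (6) holds with $x=\Phi$. Now (5) gives
$$R(\hat\theta_\varepsilon,\theta)\le(1+2\varepsilon)\rho_t(\theta_A)+t|H|+C\varepsilon\Phi+C\varepsilon^{-4}.\tag{8}$$

It remains to construct $T$. On $A$, let it act as a uniform signed permutation divided by $\sqrt t$. For $i\in H$, let it multiply coordinate $i$ by $a_i/\theta_i$, where the $a_i$ are independent with density $M^{-1}\cos^2(\pi a/2M)$ on $[-M,M]$.

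Since $|\theta_i|\ge M$ on $H$, we have $\sigma(Tx)\le\sigma(x)$ for all $x$. Also $\|T\theta\|^2\le C\varepsilon^{-4}\Phi$. The density of $a_i$ has Fisher information $\pi^2/M^2$, so the van Trees inequality gives
$$r(P)\ge\frac{\rho_t(\theta_A)}t+\frac{|H|}{1+\pi^2/M^2}.$$
Together with (8), this proves Proposition A.1. ∎

We record one consequence. For solid $\Theta$, choose $\theta\in\Theta$ with $R(\hat\theta_\varepsilon,\theta)\ge R^*(\Theta)-\kappa$. The corresponding prior $P$ is supported on $\Theta$ and satisfies
$$r(P)\ge(1-C\varepsilon)R^*(\Theta)-C\kappa.\tag{9}$$

## Appendix B. Proof of Theorem 4.1

### B.1 Intermediate Results

**Lemma B.1 (Thresholding).** *For each $b\ge1$ there is an estimator $\tilde\theta$ with $\mathbb E\|\tilde\theta-\theta\|^4\le Cb^4$ whenever $\Phi(\theta)\le b^2$.*

*Proof.* Soft-threshold the spectrum of $Y$ at a level $\lambda$. This is a proximal map, so it is 1-Lipschitz. By Gaussian concentration, it suffices to bound the risk by $Cb^2$.

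For vectors, let $L=\max\{0,\log(d/b^2)\}$ and $\lambda=\sqrt{2L}$. The scalar risk of soft thresholding at mean $\mu$ is at most $Ce^{-\lambda^2/2}/(1+\lambda^3)+\min\{\mu^2,1+\lambda^2\}$ [5]. For $i\le b^2$ we have $1+2L\le2w_i$, and for $i>b^2$ we have $\sigma_i(\theta)<1$. Therefore
$$R(\tilde\theta,\theta)\le\frac{Cb^2}{1+L^{3/2}}+\sum_i\min\{\sigma_i(\theta)^2,2w_i\}\le Cb^2.\tag{10}$$

For matrices, let $\lambda=3\sqrt D$ and $k=k(\theta)$. Let $\theta_k$ be the best rank-$k$ approximation of $\theta$, and let $Z_0$ be $Z$ with its singular values capped at $\lambda$. Thresholding $\theta_k+Z_0$ gives a matrix of rank at most $k$ within operator distance $2\lambda$ of $\theta_k$. Its squared Frobenius distance from $\theta_k$ is thus at most $8k\lambda^2\le72b^2$. We also have $\|\theta-\theta_k\|^2\le b^2$. Finally, $\mathbb E\|Z-Z_0\|^2\le C$, because $\Pr(\sigma_1(Z)>2\sqrt D+x)\le e^{-x^2/2}$. The Lipschitz property completes the proof. ∎

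**Lemma B.2 (Stability).** *Let $\vartheta,\vartheta'$ be bounded random elements of $V$. Suppose that almost surely $\Phi(\vartheta)\le b^2$, where $b\ge1$, and $\|\vartheta-\vartheta'\|\le\delta$. Let $P$ and $P'$ be the laws of $\vartheta$ and $\sqrt{1-\varepsilon}\,\vartheta'$. Then*
$$r(P')\ge(1-\varepsilon)r(P)-C(b+\delta)\delta/\varepsilon.$$

*Proof.* For $s,x\in[0,1]$, let $X_x=\sqrt s\,((1-x)\vartheta+x\vartheta')$ and $I_x(s)=I(X_x;X_x+Z)$. We have $\Phi(X_x)\le(b+\delta)^2$. By Lemma B.1, the Bayes risk for estimating $X_x$ is at most $C(b+\delta)^2$.

Apply (1) to the pair $(\vartheta,\vartheta')$ and use Cauchy–Schwarz. This gives $|\partial_xI_x(s)|\le C(b+\delta)\delta$. By (2), $I_x$ is concave in $s$, and
$$\frac\varepsilon2\cdot\frac{r(P')}{1-\varepsilon}\ge I_1(1)-I_1(1-\varepsilon)\ge I_0(1)-I_0(1-\varepsilon)-C(b+\delta)\delta\ge\frac\varepsilon2r(P)-C(b+\delta)\delta.\qquad∎$$

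### B.2 Main Argument

**Part 1.** The upper bound is immediate. If $\Theta$ lies in the unit ball, the lower bound follows from Lemma A.3(b) and $R^*\le\sup_\Theta\|\theta\|^2$. Otherwise $R^*\ge1/80$ by Lemma A.3(a), so it suffices to find $\theta^*\in\Theta$ with
$$\rho(\theta^*)\ge R^*-C\varepsilon(R^*+1).\tag{11}$$
We construct such a point for every solid set. For matrices, (11) follows from (9).

For vectors, the prior $P$ in (9) is supported on $\{\|\theta\|^2\le C\varepsilon^{-4}R^*\}$. Put $\gamma=\varepsilon^5$, so that $w_1\ge\gamma^{-7}$. Some $\theta$ in the support of $P$ has $R(\hat\theta_\gamma,\theta)\ge r(P)$. By Theorem 3.2, the point $\theta^*=\theta/\sqrt{1+\gamma}$ satisfies (11). It also satisfies $\|\theta^*\|^2\le C\varepsilon^{-4}R^*\le C\varepsilon^{-4}d$.

**Part 2.** Let $\eta=\varepsilon^8$, and partition $[d]$ into the $J\le C\eta^{-1}\log(ed)$ blocks of Lemma A.4. For each integer $l\ge0$ with $2^l\le C\varepsilon^{-4}d$, list the nonnegative vectors that satisfy three conditions:

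- they are constant on each block;
- their squared norm on each block is a multiple of $\eta2^l/J$;
- their total squared norm is at most $2^l$.

For each $l$ there are at most $\binom{J+\lfloor J/\eta\rfloor}{J}\le(e+e/\eta)^J$ such vectors. Multiply them by $\sqrt{1-\varepsilon}$, and let $\mathcal N$ consist of those that lie in $\Theta$. Constructing $\mathcal N$ takes $d^{\operatorname{poly}(1/\varepsilon)}$ queries.

We claim that $\mathcal N$ contains a nearly optimal point. Take the least $l\ge0$ with $\|\theta^*\|^2\le2^l$. Round $\sigma(\theta^*)$ by Lemma A.4, and then round the squared norm on each block down. The result $\theta'$ is on the list and satisfies $0\le\theta'\le\sigma(\theta^*)$, so $\theta'\in\Theta$. Moreover,
$$\|\sigma(\theta^*)-\theta'\|^2\le\eta\|\theta^*\|^2+\eta2^l\le C\varepsilon^4(R^*+1).$$
Apply Lemma B.2 to $g\sigma(\theta^*)$ and $g\theta'$, with $g$ uniform on $G$ and $b^2=80R^*+1$. It shows that $\theta''=\sqrt{1-\varepsilon}\,\theta'\in\mathcal N$ also satisfies (11).

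To find such a point, we use the estimator in place of a Bayes oracle. Let
$$F(\theta)=R(\hat\theta_\gamma,\theta)-C_0\gamma(\|\theta\|^2+1).$$
By Theorem 3.2, $F(\theta'')\ge R^*-C\varepsilon(R^*+1)$, and every $\theta\in\mathcal N$ satisfies
$$F(\theta)\le(1+\gamma)\,\rho\big(\theta/\sqrt{1+\gamma}\big)\le(1+\gamma)R^*.$$
Since $\|\hat\theta_\gamma\|\le\|Y''\|$, the loss has variance at most $\operatorname{poly}(d/\varepsilon)$ on $\mathcal N$. Simulation with medians of means therefore estimates all the values $F(\theta)$ to within $\varepsilon$, with probability at least $0.9$, in the stated time. Let $\hat R$ be the largest estimate, and let $\theta^\circ$ be its maximizer divided by $\sqrt{1+\gamma}$. The bounds on $F$ give both claims. ∎

## Appendix C. Proof of Proposition 5.1

Write $\Psi=\Psi(\Theta)$ and $L=\log(d/\Psi)$, so that $L\to\infty$. The upper bound is (10) with $b^2=\Psi$.

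For the lower bound, take $\theta\in\Theta$ that attains $\Psi$ up to a factor $1-o(1)$, and write $\sigma_i=\sigma_i(\theta)$. As in Lemma B.1, $\sum_i\min\{\sigma_i^2,2L\}\le\Psi$. So the number $k$ of indices with $\sigma_i^2>2L$ is at most $\Psi/(2L)$. Replacing $2w_i$ by $2L$ in the definition of $\Psi$ loses at most
$$2\sum_{i\le k}\log(e\Psi/i)\le(\Psi/L)\log(2e^2L)=o(\Psi).$$
Fix $\eta\in(0,1/2)$, and let $a_i^2=(1-\eta)\min\{\sigma_i^2,2L\}$ for $i\le(1-\eta)d$. By monotonicity, $\sum_ia_i^2\ge(1-2\eta-o(1))\Psi$.

Give each $a_i$ with $a_i^2\le\eta$ its own coordinate and a random sign. Give each remaining $a_i$ its own block of $m=\lfloor\eta^2e^L\rfloor$ coordinates, and place it at a uniformly random position in the block. There are at most $\Psi/\eta$ blocks, so they occupy at most $\eta d$ coordinates. This defines a product prior on $\Theta$.

A random sign of size $a$ has Bayes risk $a^2(1-\mathbb E\tanh^2(aY))\ge(1-2\eta)a^2$. For a block with spike $a$ and posterior probabilities $p_j$, the Bayes risk is
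$$a^2\Big(1-\mathbb E\sum_jp_j^2\Big)\ge a^2\big(1-\mathbb E\max_jp_j\big)=a^2\Pr\Big(a+Z_1<\max_{2\le j\le m}Z_j\Big).$$
This probability tends to one uniformly, because $a^2\le2(1-\eta)L$ and $\log m=L-O(1)$. Summing the risks and letting $\eta\to0$ completes the proof. ∎

## Appendix D. Proofs for Section 6

### D.1 Intermediate Results

**Lemma D.1.** *If $\Theta$ is solid, $\theta\in\Theta$ and $u\in V$, then*
$$R(\hat\theta_\varepsilon,\theta+u)\le(1+C\varepsilon)R^*(\Theta)+C\varepsilon^{-4}(1+\|u\|^2).$$

*Proof.* Write $R^*=R^*(\Theta)$, $\delta=\|u\|$ and $b=\sqrt{80R^*}+\delta+1$. Then $\Phi(\theta+u)\le b^2$. Let $T$ and $P$ be given by Proposition A.1 at $\theta+u$. Since $T\theta\in\Theta$ and $\|Tu\|\le\delta$, Lemma B.2 gives
$$(1-\varepsilon)r(P)\le R^*+C(b+\delta)\delta/\varepsilon\le(1+\varepsilon)R^*+C\varepsilon^{-3}(1+\delta^2).$$
Substitute this into Proposition A.1. ∎

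**Lemma D.2.** *Let $\vartheta\in V$ be bounded, and let $c\in V$. The mutual information between $\vartheta$ and one regression sample, and the mutual information between $\vartheta$ and $\vartheta+Z$, both lie in the interval*
$$\Big[\tfrac12\operatorname{tr}\operatorname{Cov}\vartheta-\mathbb E\|\vartheta-c\|^4,\ \ \tfrac12\operatorname{tr}\operatorname{Cov}\vartheta\Big].$$

*Proof.* By (2), a bounded $X$ satisfies $-\mathbb E\|X\|^4\le m'(s)\le0$. Hence
$$\tfrac12\operatorname{tr}\operatorname{Cov}X-\tfrac14\mathbb E\|X\|^4\le I(X;X+Z)\le\tfrac12\operatorname{tr}\operatorname{Cov}X.$$
Apply this to $X=\vartheta-c$. For a regression sample, apply it to $X=\langle x,\vartheta-c\rangle$ given $x$, and average over $x$ using $\mathbb E\langle x,a\rangle^4=3\|a\|^4$. ∎

### D.2 Main Argument

Fix $\varepsilon$, and write $R_n=R_n^{\rm seq}$.

**Upper bound.** Consider a stage with center $c$ and $m\le n$ fresh samples. Put $\Delta=\theta-c$, $a^2=1+\|\Delta\|^2$ and $Q=\|q\|^2/(ma^2)$. Then $Q\sim\chi_m^2/m$ and $\nu^2=a^2Q/m$. Gaussian conditioning shows that, given $q$,
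$$\tilde Y\sim\mathcal N\big(\theta+u,\ \nu^2(I-\Delta\Delta^{\mathsf T}/a^2)\big),\qquad u=(Q-1)\Delta.$$
This density is at most $a$ times the density of $\mathcal N(\theta+u,\nu^2I)$.

We also have
$$\nu^2R^*(\Theta/\nu)\le\max\{1,n\nu^2\}\,R_n.$$
For $\nu^2\le1/n$, this holds because minimax risk increases with the noise. For $\nu^2>1/n$, it holds because $\Theta/\nu\subseteq\sqrt n\,\Theta$.

Apply Lemma D.1 to $\Theta/\nu$, and use $\|x-\theta\|^2\le(1+\varepsilon)\|x-\theta-u\|^2+2\|u\|^2/\varepsilon$. Then average over $Q$, which has mean $1$ and variance $2/m$. The risk of the stage is at most
$$a^3\,\frac nm\Big[(1+C\varepsilon)\big(1+\sqrt{2/m}\big)R_n+\frac{C\varepsilon^{-4}}n\Big].\tag{12}$$

In the first stage $a^2\le1+B^2$, so its risk tends to zero. In the second stage $a^2\le1+4B^2$ and $\mathbb Ea^2\to1$, so $\mathbb Ea^3\to1$. Since $nR_n\to\infty$, (12) bounds the final risk by $(1+C\varepsilon+o(1))R_n$, uniformly over $\Theta$.

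**Lower bound.** We compare increments of mutual information, a device also used for regression in [25]. Take the prior $P$ on $\sqrt n\,\Theta$ from (9). Let $m=\lceil\varepsilon n\rceil$ and $n'=n+2m$. Let $\vartheta$ be a draw from $P$ divided by $\sqrt{n'}$, so that $\vartheta\in\Theta$.

Reveal the side information $Y_0=\sqrt m\,\vartheta+Z$. By Lemmas A.3(a) and B.1, some function $c(Y_0)$ satisfies
$$\beta:=\mathbb E\|\vartheta-c(Y_0)\|^4\le C(nR_n+1)^2/m^2=o(R_n).$$

Let $I^{\rm reg}_j$ be the information about $\vartheta$ in $Y_0$ and $j$ regression samples. Let $I_j^{\rm seq}$ be the information in $Y_0$ and $j$ independent observations $\vartheta+Z$. Replace the samples of one kind by the other, one at a time. At each step, apply Lemma D.2 conditionally on $Y_0$ and all the other samples. This gives
$$|I_j^{\rm reg}-I_j^{\rm seq}|\le j\beta.$$

By Lemma D.2 again, $I^{\rm reg}_{j+1}-I^{\rm reg}_j\le R_n^{\rm reg}/2$ for $j\ge n$. By (2), $I^{\rm seq}_{n+m}-I^{\rm seq}_n\ge m\,r(P)/(2n')$. Therefore
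$$R_n^{\rm reg}\ge\frac{r(P)}{n'}-\frac{4n'\beta}m\ge(1-C\varepsilon-o(1))R_n.$$
Since $\varepsilon$ is arbitrary, the two bounds prove Theorem 6.1. ∎

**Proof of Corollary 6.1.** By Lemma A.3(a), $\Psi(\sqrt n\,\Theta)\le160nR_n=o(d)$. If $\Psi(\sqrt n\,\Theta)<1$, then $\sqrt n\,\Theta$ lies in the unit ball and $nR_n\le1$, which fails for large $n$. So Proposition 5.1 applies to $\sqrt n\,\Theta$, and Theorem 6.1 gives the formula. ∎
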